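# Dynamical Landauer principle: Optimal one-shot corrections and tighter coding bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsieh's dynamical Landauer principle ties the one-shot classical capacity of a quantum channel to the energy it transmits, up to correction terms. We find the optimal corrections. Hsieh's two energy transmission tasks have exactly the same value, and we determine its supremum at every given capacity and every pair of errors. At equal errors, the energy per bit can approach twice the Landauer value as the capacity grows, and no more. We then let the receiver keep the output unmeasured and extract work in a joint energy eigenbasis. For this task we prove a quantum dependence-testing bound with the optimal coefficient $1/2$. For arbitrary channels and separable inputs, with no commutation assumption, we lower the coefficient in Cheng's one-shot coding bound for $N$ messages from $N-1$ to $3N/5$.

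## I. Introduction

A channel that carries messages also carries correlations, and correlations can be converted into work. Hsieh [1, 2] made this link quantitative. Let $C^\epsilon_\Theta$ be the one-shot classical capacity, and let $W^\omega_{\rm corr}$ and $W^\omega_\Phi$ be the energies transmitted in two tasks recalled in Sec. IV. Theorem 4 of Ref. [1] states that, for $0<\delta\le\omega<\epsilon\le1-1/\sqrt2$,

$$
W^\omega_{\rm corr}-k_BT\ln\frac{4\epsilon}{(\epsilon-\omega)^2(1-\omega)}\le (k_BT\ln2)\,C^\epsilon_\Theta\le W^{\epsilon+\delta}_\Phi. \tag{1}
$$

It rests on an entropic bound (Theorem 1 of Ref. [1]) proved by the method of Refs. [3, 4]. For a single channel use, the corrections in Eq. (1) can exceed the capacity itself. This raises the following question.

> **(Central Question)** *Exactly how much energy can a channel with a given one-shot capacity transmit?*

We answer it for both of Hsieh's tasks, for finite-dimensional channels and all errors in $(0,1)$. The two energies coincide (Theorem 3), and we bound them by a function of the capacity that cannot be lowered (Theorems 4 and 5). In particular, for $0<\omega<\epsilon<1$,

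$$
W^\omega_{\rm q}-k_BT\ln\frac{1}{2(\epsilon-\omega)}\le (k_BT\ln2)\,C^\epsilon_\Theta\le W^{\epsilon}_\Phi. \tag{2}
$$

Here $W_{\rm q}\ge W_{\rm corr}$ belongs to a broader task, in which the receiver does not first measure the channel output. No larger constant can replace the factor $2$.

The proofs need new coding bounds (Theorems 1 and 2). One holds with no commutation assumption and improves on Cheng's bound [5]. Its coefficient is $3/5$, and we show that it cannot be less than $1/2$. We do not close that gap.

## II. Framework

All systems are finite-dimensional. We write $1$ for identity operators, $(s)_+=\max\{s,0\}$, and use a bar or $\mathbb E$ for expectations.

### A. Codes and Capacities

Fix a channel $\mathcal N$ and a nonempty set $\Theta$ of allowed superchannels. An *$N$-code* consists of some $\Pi\in\Theta$, states $\sigma_1,\dots,\sigma_N$ and a POVM $\{E_m\}$. Its success probability is $\frac1N\sum_m{\rm tr}[E_m\Pi(\mathcal N)(\sigma_m)]$.

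The capacity $C^\epsilon_\Theta$ is $\log_2$ of the largest $N$ for which some $N$-code succeeds with probability at least $1-\epsilon$. We assume it is finite. Deleting the worst message of a code never lowers its success probability. The capacity is *unassisted* when $\Theta$ contains only the identity.

### B. Output States and Tests

An *output state* results from sending half of a separable state through the channel:

$$
\rho_{BR}=\sum_xp_x\,\rho_x\otimes\kappa_x,\qquad \rho_x=\mathcal D\circ\Pi(\mathcal N)(\sigma_x). \tag{3}
$$

The sum is finite, $\Pi\in\Theta$, and $\mathcal D$ is any channel applied by the receiver. We call $\rho_{BR}$ *classical* if $\kappa_x=|x\rangle\langle x|$ and $\mathcal D$ is a measurement $\{F_y\}$. It is then a probability distribution $p(x,y)$.

An *$(a,b)$-test* is an operator $0\le\Omega\le1$ with

$$
{\rm tr}(\Omega\rho_{BR})=a,\qquad {\rm tr}[\Omega(\rho_B\otimes\rho_R)]=b.
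$$

It is *incoherent* if $[\Omega,\rho_B\otimes\rho_R]=0$. This does not require the $\rho_x$ to commute with each other. For a classical output state, only the diagonal $t(x,y)$ of $\Omega$ matters.

We use the entropies

$$
D_h^\omega(\rho\|\sigma)=-\log_2\min_{\substack{0\le\Omega\le1\\ {\rm tr}(\Omega\rho)\ge1-\omega}}{\rm tr}(\Omega\sigma),\qquad
D_0^\omega(q\|r)=-\log_2\min_{\Lambda:\,q(\Lambda)>1-\omega}r(\Lambda),
$$

where $q,r$ are probability distributions.

## III. Tighter Entropic Bounds on Classical Capacities

### A. From Tests to Codes

Define

$$
f_N(a,v)=\frac1N\Big[1+a\sum_{k=1}^{N-1}(1-v)^k\Big].
$$

**Theorem 1** (Coding with a Single Test). *Suppose an output state has an $(a,b)$-test, and let $N\ge2$. Then some $N$-code has success probability at least*

1. $a-\frac35Nb$, *with no further assumption;*
2. $\frac1N\big[1+\sum_{k=1}^{N-1}(a-kb)_+\big]\ge a+\frac{1-a}N-\frac{N-1}2b$, *if the test is incoherent;*
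3. $f_N(a,b/a)$, *if the output state is classical, $a>0$ and $b\le a$.*

**Theorem 2** (Bounding the One-Shot Capacity). *Let $0<\omega<\epsilon<1$ and $C^\epsilon_\Theta=\log_2M$. Every output state satisfies*

$$
D_h^\omega(\rho_{BR}\|\rho_B\otimes\rho_R)\le\log_2\frac{3(M+1)}{5(\epsilon-\omega)}. \tag{4}
$$

*If $[\rho_{BR},\rho_B\otimes\rho_R]=0$, the right-hand side can be replaced by $\log_2\frac{M}{2(\epsilon-\omega)}$.*

*Proof.* No $(M+1)$-code reaches $1-\epsilon$. Apply part 1 of Theorem 1 to an optimal test, with $N=M+1$. In the commuting case, pinching the test with respect to $\rho_B\otimes\rho_R$ makes it incoherent without changing $a$ or $b$, so part 2 applies. ∎

We compare these bounds with earlier work before proving Theorem 1.

The right-hand side corresponding to Eq. (4) in Ref. [1] is $\log_2[4\epsilon M/(\epsilon-\omega)^2]$. Cheng [5] proved the success probability $a-(N-1)b$, which gives $\log_2[M/(\epsilon-\omega)]$. To our knowledge this is the best general bound of this form, and recent work still uses it [6]. Part 1 improves it for every $N\ge3$, and gains $\log_2(5/3)\approx0.74$ bits at large capacity. Part 2 gains a full bit, which is the largest possible uniform gain (Corollary 1).

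The collision-entropy bounds of Refs. [7, 8] can be better at large errors. When $a=1$ and the likelihood ratio is flat, however, they give $1/[1+(N-1)b]$, which has the same slope at $b=0$ as Cheng's bound.

For classical outputs, the coefficient $(N-1)/2$ is that of the dependence-testing bound of Polyanskiy, Poor and Verdú [9], and part 2 is a quantum version of it. Expressions like $f_N$ occur in tie-breaking refinements [10] and in the rounding theorem of Barman and Fawzi [11], where the false-alarm probability is controlled separately for each output. Part 3 is the optimal bound in terms of $(a,b)$ alone, as the channels in the proof of Theorem 5 show.

### B. Proof of Theorem 1 for Arbitrary Tests

The decoder is a resolvent of weighted tests, with smaller weights in crowded directions. We first prove three estimates for random resolvents. The trial vector in (c) is modelled on variational bounds for random media [12].

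**Lemma 1** (Resolvent Estimates). *Let $A_1,\dots,A_n$, with $n\ge1$, be independent copies of a finitely-valued random operator $0\le A\le1$. Put*

$$
G=\sum_jA_j,\quad K=(1+G)^{-1},\quad Z=1-K,\quad \Gamma=1+(n-1)\bar A,\quad S=A(A+\Gamma)^{-1}\Gamma.
$$

*For a fixed isometry $V$, let $z=V^\dagger ZV$. Then*

- (a) $\mathbb E(z-\bar z)^2\le\frac12(\bar z-\bar z^2)$;
- (b) $V^\dagger\Gamma^{-1}V\ge2(1+\bar z)^{-1}-1$;
- (c) $\bar K^{-1}\le1+(n+1)\bar S$.

*Proof.* (a) Let $K_j=(1+G-A_j)^{-1}$ and $d_j=V^\dagger(K_j-K)V$. Since $1+G\le2(1+G-A_j)$, we have $K_j/2\le K\le K_j\le1$. Hence $0\le d_j\le1/2$. Also,

$$
K_j-K=KA_jK+KA_jK_jA_jK\le2KA_jK.
$$

Using $KGK=Z-Z^2$ and $V^\dagger Z^2V\ge z^2$, we get

$$
\sum_jd_j^2\le\tfrac12\sum_jd_j\le V^\dagger(Z-Z^2)V\le z-z^2.
$$

The Efron–Stein inequality [13] states that a function $F$ of independent variables satisfies ${\rm Var}\,F\le\sum_j\mathbb E|F-F_j|^2$ whenever $F_j$ does not depend on the $j$th variable. Here $z-d_j$ does not depend on $A_j$. Applying the inequality to the components of $zw$, for each vector $w$, gives

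$$
\mathbb E(z-\bar z)^2\le\mathbb E(z-z^2)=\bar z-\bar z^2-\mathbb E(z-\bar z)^2.
$$

This proves (a).

(b) Let $L=(2+\bar G)^{-1}$. Expanding $[1-L(1+G)]\,Z\,[1-(1+G)L]\ge0$ gives

$$
Z\ge GL+LG-L(G+G^2)L.
$$

Independence and $A^2\le A$ give $\mathbb EG^2\le\bar G+\bar G^2$, so $\bar Z\ge\bar G(2+\bar G)^{-1}$. Adding $1$ and inverting,

$$
2(1+\bar Z)^{-1}\le1+(1+\bar G)^{-1}\le1+\Gamma^{-1}.
$$

Now compress with $V$ and use $V^\dagger(1+\bar Z)^{-1}V\ge(1+\bar z)^{-1}$.

(c) We have $S=\Gamma-\Gamma(A+\Gamma)^{-1}\Gamma\ge0$ and $A(1-\Gamma^{-1}S)=S$. Since $\bar A\le\Gamma/n$ and the inverse is operator convex,

$$
0\le\hat S:=\Gamma^{-1/2}\bar S\,\Gamma^{-1/2}\le\frac1{n+1}. \tag{5}
$$

Hence every vector $h_0$ can be written as $h_0=(1-\Gamma^{-1}\bar S)h$. Let $S_j$ be the value of $S$ at $A_j$, and define

$$
g_j=\Gamma^{-1}(\bar S-S_j)h,\qquad \xi=h_0+\sum_jg_j.
$$

The $g_j$ are independent and centred, and $h_0+g_j=(1-\Gamma^{-1}S_j)h$. Therefore

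$$
\begin{aligned}
\mathbb E\langle\xi,(1+G)\xi\rangle
&=\|h_0\|^2+n\,\mathbb E\big[\langle h_0+g_1,A_1(h_0+g_1)\rangle+\langle g_1,\Gamma g_1\rangle\big]\\
&=\|h_0\|^2+n\,\mathbb E\big\langle h,\big[S-S\Gamma^{-1}S+(S-\bar S)\Gamma^{-1}(S-\bar S)\big]h\big\rangle\\
&=\|h_0\|^2+n\,\langle h,(\bar S-\bar S\Gamma^{-1}\bar S)h\rangle\\
&\le\|h_0\|^2+(n+1)\langle h_0,\bar Sh_0\rangle.
\end{aligned}
$$

The last line evaluates $n\hat S(1-\hat S)\le(n+1)\hat S(1-\hat S)^2$, which follows from Eq. (5), on the vector $\Gamma^{1/2}h$.

For every vector $w$ we have $\langle w,Kw\rangle\ge2\,{\rm Re}\langle w,\xi\rangle-\langle\xi,(1+G)\xi\rangle$. Taking expectations and maximising over $h_0$ gives $\bar K\ge[1+(n+1)\bar S]^{-1}$. ∎

*Proof of part 1.* Each operator ${\rm tr}_R[\Omega(1\otimes\kappa_x)]$ lies between $0$ and $1$, so it is a finite mixture of projectors. After splitting the labels $x$ accordingly, we have projectors $Q_x=V_xV_x^\dagger$, with $V_x$ isometries, such that

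$$
a=\mathbb E\,{\rm tr}(\rho_xQ_x),\qquad b={\rm tr}(\rho_B\bar Q).
$$

*Step 1: the weights.* Let $n=N-1$. Given matrices $\frac13\le\alpha_x\le1$, put $A_x=V_x\alpha_xV_x^\dagger$, draw $x$ from $p$, and adopt the notation of Lemma 1. The matrices $\bar z_x=V_x^\dagger\bar ZV_x$ lie between $0$ and $1$ and depend continuously on the weights. By Brouwer's fixed-point theorem, we can choose the weights so that

$$
\alpha_x=(1+\bar z_x+\bar z_x^2)^{-1}\quad\text{for every }x. \tag{6}
$$

We have $S_x=(1+A_x\Gamma^{-1})^{-1}A_x=V_x(\alpha_x^{-1}+V_x^\dagger\Gamma^{-1}V_x)^{-1}V_x^\dagger$. By Lemma 1(b),

$$
\alpha_x^{-1}+V_x^\dagger\Gamma^{-1}V_x\ge\bar z_x+\bar z_x^2+2(1+\bar z_x)^{-1}\ge\tfrac{40}{21}.
$$

For the last inequality, the tangent to $2/(1+s)$ at $s=1/5$ gives, for $s\ge0$,

$$
s+s^2+\tfrac2{1+s}\ge s^2-\tfrac7{18}s+\tfrac{35}{18}\ge\tfrac{35}{18}-\tfrac{49}{1296}>\tfrac{40}{21}.
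$$

Thus $S_x\le\frac{21}{40}Q_x$, and Lemma 1(c) yields

$$
\bar Z\bar K^{-1}=\bar K^{-1}-1\le\tfrac{21}{40}N\bar Q. \tag{7}
$$

*Step 2: the decoder.* Draw $x_1,\dots,x_N$ independently from $p$ and encode $m$ as $\sigma_{x_m}$. With $\Sigma=\sum_mA_{x_m}$, the receiver applies $\mathcal D$ and measures

$$
E_m=4(1+\Sigma)^{-1}A_{x_m}(1+\Sigma)^{-1}.
$$

These operators sum to $4\Sigma(1+\Sigma)^{-2}\le1$. The remainder is assigned to any message.

Fix $m$, condition on $x_m=x$, and drop the index $x$. Let $G=\Sigma-V\alpha V^\dagger$ be the sum over the other $n$ codewords, and define $K$ and $z$ as in Lemma 1. Put

$$
X=2\sqrt\alpha\,V^\dagger(1+\Sigma)^{-1},\qquad Y=\tfrac12\sqrt\alpha\,(\alpha^{-1}+1-z)V^\dagger.
$$

Then $E_m=X^\dagger X$. From $V^\dagger K(1+\Sigma)=(\alpha^{-1}+1-z)\alpha V^\dagger$ we get $Y^\dagger X=QK$. Hence $(X-Y)^\dagger(X-Y)\ge0$ reads

$$
E_m\ge QK+KQ-Y^\dagger Y. \tag{8}
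$$

*Step 3: averaging over the other codewords.* By Eq. (6), $\alpha^{-1}+1-\bar z=2+\bar z^2$, and this commutes with $\alpha$. Therefore

$$
\mathbb E\,Y^\dagger Y=V\Big[\frac{(2+\bar z^2)^2}{4(1+\bar z+\bar z^2)}+\tfrac14\,\mathbb E\,(z-\bar z)\alpha(z-\bar z)\Big]V^\dagger.
$$

The first term in the bracket is at most $1-\bar z+\bar z^2$, because $(1-s+s^2)(1+s+s^2)=1+s^2+s^4$. The second is at most $\frac18(\bar z-\bar z^2)$, by $\alpha\le1$ and Lemma 1(a). Since $\bar z^2\le V^\dagger\bar Z^2V$,

$$
\mathbb E\,Y^\dagger Y\le Q-\tfrac78V(\bar z-\bar z^2)V^\dagger\le Q-\tfrac78Q\bar Z\bar KQ.
$$

Inserting this in Eq. (8) gives

$$
\mathbb E[E_m\,|\,x_m=x]\ \ge\ Q-Q\bar Z-\bar ZQ+\tfrac78Q\bar Z\bar KQ\ \ge\ Q-\tfrac87\bar Z\bar K^{-1}\ \ge\ Q-\tfrac35N\bar Q.
$$

The middle inequality is $\frac78(Q-\frac87\bar K^{-1})\bar Z\bar K(Q-\frac87\bar K^{-1})\ge0$, and the last is Eq. (7).

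Take the trace against $\rho_x$ and average over $x$. The expected success probability is at least $a-\frac35Nb$, so some codebook attains this value. ∎

### C. Proof of Theorem 1 for Incoherent Tests

We combine position-based decoding [14] with a Gram–Schmidt measurement, a device known from multiple hypothesis testing [15]. The error is controlled by counting dimensions.

Draw the codebook as before. The receiver applies $\mathcal D$ and prepares $\kappa_{x_1}\otimes\dots\otimes\kappa_{x_N}$ on registers $R_1\cdots R_N$. Averaged over codebooks, message $m$ leaves the receiver with

$$
\rho^{(m)}=\rho_{BR_m}\otimes\bigotimes_{k\ne m}\rho_{R_k}.
$$

It suffices to find, for each $1\le\ell\le N$, a POVM with

$$
\sum_m{\rm tr}(E_m\rho^{(m)})\ge1+\sum_{k=1}^{\ell-1}(a-kb). \tag{9}
$$

We then choose $\ell$ to retain exactly the positive terms, and fix a codebook at least as good as the average.

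The right-hand side of Eq. (9) is affine in $\Omega$. Moreover, $\Omega$ is a mixture of its spectral projectors $\{\Omega>s\}$, $0<s<1$, and these are incoherent. So we may assume that $\Omega$ is a projector.

Let $\Omega_k$ be $\Omega$ acting on $BR_k$. Let $P_k$ project onto the sum of the ranges of $\Omega_1,\dots,\Omega_k$, with $P_0=0$. Every $\Omega_k$ commutes with $\tau=\rho_B\otimes\rho_R^{\otimes N}$. Within each eigenspace of $\tau$, the rank of $P_k$ is at most the sum of the ranks of $\Omega_1,\dots,\Omega_k$. Weighting by the eigenvalues gives

$$
{\rm tr}(\tau P_k)\le kb.
$$

The projector $P_{m-1}$ acts trivially on $R_m$, and ${\rm tr}_{R_m}\rho^{(m)}={\rm tr}_{R_m}\tau$. Hence ${\rm tr}(\rho^{(m)}P_{m-1})\le(m-1)b$. Also ${\rm tr}(\rho^{(m)}P_m)\ge a$, because $P_m\ge\Omega_m$.

Set $E_m=P_m-P_{m-1}$ for $m<\ell$, $E_\ell=1-P_{\ell-1}$, and $E_m=0$ otherwise. The left-hand side of Eq. (9) is then at least $(\ell-1)a+1-\binom\ell2b$, which equals the right-hand side. ∎

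### D. Proof of Theorem 1 for Classical Outputs

Let $v=b/a$ and $\phi(s)=\sum_{k=0}^{N-1}(1-s)^k$. This function is convex and decreasing on $[0,1]$. Its tangent at $v$ gives

$$
\phi(s)\ge1+c-gs,\qquad g=-\phi'(v)\ge0,\quad c=\phi(v)-1+gv\ge0. \tag{10}
$$

Setting $s=1$ shows that $c\le g$.

For each outcome $y$ of positive probability, put $a_y=\sum_xp(x|y)t(x,y)$ and $b_y=\sum_xp_xt(x,y)$. Draw a random codebook. If $a_y<b_y$, the receiver outputs message $1$. Otherwise the receiver examines $m=1,\dots,N-1$ in turn, stops at $m$ with probability $t(x_m,y)$, and outputs $N$ if no stop occurs.

Let $h_y$ be the sum, over messages, of the success probabilities conditioned on $y$. We claim that $h_y\ge1+ca_y-gb_y$. In the first case $h_y=1$, and the claim follows from $0\le c\le g$. In the second case,

$$
h_y=a_y\sum_{k=0}^{N-2}(1-b_y)^k+(1-b_y)^{N-1}.
$$

This is affine in $a_y\in[b_y,1]$. It equals $1$ at $a_y=b_y$ and $\phi(b_y)$ at $a_y=1$. The claim holds at both endpoints, by $c\le g$ and Eq. (10), and hence between them.

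Averaging over $y$ gives $\mathbb Eh_y\ge1+ca-gb=Nf_N(a,v)$. Some codebook is at least as good as this average. ∎

## IV. Exact Value of the Transmitted Energy

### A. Work Extraction with a Failure Probability

We use Åberg's model [16], as Ref. [1] does. A system has energies $e_i$, populations $q_i$ and Gibbs weights $r_i$ at temperature $T$. A process changes the energies through a sequence $e=e^{(0)},e^{(1)},\dots,e^{(n+1)}=e$, with a thermalisation between consecutive changes. It extracts the random work

$$
\mathsf W=\sum_{k=0}^n\big(e^{(k)}_{i_k}-e^{(k+1)}_{i_k}\big).
$$

The levels $i_k$ are independent, $i_0$ has law $q$, and each later $i_k$ has the Gibbs law of $e^{(k)}$. The extractable work is

$$
W^\omega_{\rm ext}=\lim_{\delta\to0}\ \sup\{w:\ \Pr(|\mathsf W-w|\le\delta)>1-\omega\text{ for some process}\}.
$$

**Lemma 2** (Work and Hypothesis Testing). *For $0<\omega<1$,*

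$$
(k_BT\ln2)\,D_0^\omega(q\|r)\le W^\omega_{\rm ext}\le(k_BT\ln2)\,D_h^\omega(q\|r).
$$

The lower bound is Åberg's. The upper bound applies Jarzynski's identity, in the spirit of Ref. [17]. We include both proofs to cover every $\omega$.

*Proof.* Set $k_BT=1$. Take $\Lambda$ with $q(\Lambda)>1-\omega$. Raise the levels outside $\Lambda$ by $J$, then lower them back in $n$ equal steps. If $i_0\in\Lambda$, the first change costs nothing. The remaining work is independent of $i_0$ and has variance at most $J^2/n$. Its mean is a Riemann sum that converges to $-\ln[r(\Lambda)+(1-r(\Lambda))e^{-J}]$. Taking $J$ and then $n$ large, Chebyshev's inequality shows that $w=-\ln r(\Lambda)$ is feasible for every $\delta>0$.

For the upper bound, suppose $i_0$ had law $r$. The exponential of the $k$th term of $\mathsf W$ would then average to the ratio of the partition functions of $e^{(k+1)}$ and $e^{(k)}$. These ratios multiply to one, so

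$$
\sum_ir_i\,\mathbb E[e^{\mathsf W}\,|\,i_0=i]=1.
$$

If $w$ is feasible, the test $t_i=\Pr(\mathsf W\ge w-\delta\,|\,i_0=i)$ has $\sum_iq_it_i>1-\omega$. Markov's inequality gives $\sum_ir_it_i\le e^{-w+\delta}$. Let $\delta\to0$. ∎

### B. Three Energy Transmission Tasks

To extract work from the correlations of $\rho_{BR}$, restrict each side to the support of its marginal and choose local Hamiltonians that make the marginals thermal. The joint Gibbs state is then $\rho_B\otimes\rho_R$. The first two tasks below are those of Ref. [1], and use the computational basis as the energy basis.

- $W^\omega_{\rm corr}$ is the supremum of $W^\omega_{\rm ext}$ over the following states. One half of a diagonal state on two $L$-level systems, for any $L$, passes through an encoder, some $\Pi(\mathcal N)$ and an $L$-outcome measurement.
- $W^\omega_\Phi$ adds two restrictions. The input is $\Phi=\frac1L\sum_i|ii\rangle\langle ii|$, and the output marginal satisfies $\|\rho_B-1/L\|_1<2\omega$.
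- $W^\omega_{\rm q}$ is the supremum over all output states (3) and all orthonormal eigenbases $\{|i\rangle\}$ of $\rho_B\otimes\rho_R$, including entangled ones. The populations are $q_i=\langle i|\rho_{BR}|i\rangle$.

By definition, $W^\omega_\Phi\le W^\omega_{\rm corr}\le W^\omega_{\rm q}$. The second inequality can be strict (Appendix A). The first is always an equality.

**Theorem 3** (Exact Entropic Formula). *For $0<\omega<1$,*

$$
W^\omega_\Phi=W^\omega_{\rm corr}=(k_BT\ln2)\sup D_h^\omega(\rho_{BR}\|\rho_B\otimes\rho_R),
$$

*where the supremum runs over classical output states.*

*Proof.* Lemma 2 bounds $W^\omega_{\rm corr}$ by the right-hand side.

Conversely, take a classical output state and an $(a,b)$-test $t$ with $a\ge1-\omega$. Discard inputs of probability zero, and merge outcomes of probability zero with another outcome. For $0<\zeta<1$, the test $t'=(1-\zeta)t+\zeta$ has $a'>1-\omega$ and $b'\le b+\zeta$.

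For large $L$, partition $\{1,\dots,L\}$ into blocks $I_x$ with $|I_x|/L\to p_x$, and separately into blocks $J_y$ with $|J_y|/L\to p(y)$. Encode every $i\in I_x$ as $\sigma_x$. Measure $\{F_y\}$ and output a uniformly random element of $J_y$. On input $\Phi$, the distance of the output marginal from the uniform distribution tends to zero. So this scheme is allowed in $W^\omega_\Phi$ for large $L$.

The joint distribution $q$ and the product $r$ of its marginals are both constant on each rectangle $I_x\times J_y$. Let $\Lambda$ contain $\lfloor t'(x,y)|I_x||J_y|\rfloor$ points of each rectangle. Then $q(\Lambda)\to a'$ and $r(\Lambda)\to b'$. Lemma 2 gives $W^\omega_\Phi\ge-k_BT\ln(b+\zeta)$. Let $\zeta\to0$. ∎

## V. Optimal Thermodynamic Bounds on Classical Capacities

### A. Bounding Transmitted Energy at a Given Capacity

If $C^\epsilon_\Theta=\log_2M$, then blind guessing among $M+1$ messages is insufficient, so $(M+1)(1-\epsilon)>1$. For any such $M$, define

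$$
d=\epsilon-\frac{M}{M+1}\,\omega.
$$

As $v$ runs over $[0,1]$, the function $f_{M+1}(1-\omega,v)$ decreases strictly from $1-\epsilon+d$ to $1/(M+1)$. When $d>0$, we can therefore define $u\in(0,1)$ and $W_\star$ by

$$
f_{M+1}(1-\omega,u)=1-\epsilon,\qquad W_\star=k_BT\ln\frac1{(1-\omega)u}. \tag{11}
$$

The first equation says that $(M+1)d=(1-\omega)\sum_{k=1}^M[1-(1-u)^k]$. Since $\frac{ku}{1+Mu}\le1-(1-u)^k\le ku$ for $k\le M$, it follows that

$$
\frac M{2d}-\frac M{1-\omega}\le e^{W_\star/k_BT}\le\frac M{2d}. \tag{12}
$$

**Theorem 4** (Capacity and Transmitted Energy). *Let $\epsilon,\omega\in(0,1)$ and $C^\epsilon_\Theta=\log_2M$. Then $k_BT\ln M\le W^\epsilon_\Phi$. If $d>0$, which holds whenever $\omega\le\epsilon$, then also*

$$
W^\omega_\Phi=W^\omega_{\rm corr}\le W_\star,\qquad
W^\omega_{\rm q}\le\min\Big\{k_BT\ln\frac M{2d},\ W_\star+k_BT\ln2\Big\}.
$$

*Proof.* An optimal $M$-code with uniform messages defines a classical output state. The test $t(x,y)=\delta_{xy}$ has $a\ge1-\epsilon$ and $b=1/M$. Theorem 3 gives the first claim.

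For the upper bounds we use that no $(M+1)$-code reaches $1-\epsilon$. Any test with $a\ge1-\omega$ can be scaled down to $a=1-\omega$, which only lowers $b$.

For a classical output state, $b\le(1-\omega)u$ would give such a code, by part 3 of Theorem 1 and Eq. (11). Hence $b>(1-\omega)u$, and Theorem 3 gives $W^\omega_{\rm corr}\le W_\star$.

In the task $W^\omega_{\rm q}$, Lemma 2 bounds the work by $-k_BT\ln b$ for a test $\sum_it_i|i\rangle\langle i|$ with $a=1-\omega$. This test is incoherent. Part 2 of Theorem 1 therefore gives

$$
1+\sum_{k=1}^M(1-\omega-kb)_+<(M+1)(1-\epsilon). \tag{13}
$$

Dropping the positive parts yields $b>2d/M$.

It remains to show that $b>(1-\omega)u/2$. By Eqs. (11) and (13), it suffices to prove that $\sum_{k=1}^M\Delta_k\ge0$, where $\Delta_k=(1-ku/2)_+-(1-u)^k$. The function $k\mapsto1-ku/2-(1-u)^k$ is concave and vanishes at $0$. So once $\Delta_k$ is negative it stays negative, and the partial sums first rise and then fall. Their limit is nonnegative, because

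$$
\sum_{k\ge1}(1-ku/2)_+\ge\int_1^\infty(1-su/2)_+\,ds\ge\frac1u-1=\sum_{k\ge1}(1-u)^k.\qquad∎
$$

### B. Optimality of the Bounds

A classical channel is regarded as a quantum channel that first measures its input in a fixed basis.

**Theorem 5** (Extremal Channels). *Consider unassisted capacities and $\epsilon,\omega\in(0,1)$.*

1. *Let $(M+1)(1-\epsilon)>1$. Among channels with $C^\epsilon=\log_2M$, the supremum of $W^\omega_\Phi$ is $W_\star$ if $d>0$, and $+\infty$ otherwise. Classical channels approach it.*
2. *If $\epsilon\le1-1/M$, some classical channel has $(k_BT\ln2)C^\epsilon=W^\epsilon_\Phi=W^\epsilon_{\rm q}=k_BT\ln M$.*

*Proof.* 1. We use subset channels, related to those in Ref. [11], with added erasures. If $d>0$, put $(\omega_0,v_0)=(\omega,u)$. Otherwise put $(\omega_0,v_0)=(\epsilon(M+1)/M,\,0)$. In both cases $0<\omega_0\le\omega$ and

$$
f_{M+1}(1-\omega_0,v_0)=1-\epsilon<f_M(1-\omega_0,v_0).
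$$

The inequality holds because $f_N$ averages the first $N$ terms of a nonincreasing sequence whose first term is strictly the largest. Thus, for $v$ slightly above $v_0$,

$$
f_{M+1}(1-\omega_0,v)<1-\epsilon<f_M(1-\omega_0,v). \tag{14}
$$

The channel has inputs $x\in\{1,\dots,n\}$. With probability $\omega_0$ it outputs an erasure. Otherwise it outputs a uniformly random set of $s=\lfloor vn\rfloor$ inputs containing $x$.

By linearity, deterministic codewords suffice. Maximum-likelihood decoding is optimal, and distinct codewords meet the largest number of sets. So the best $N$-code has success probability

$$
\frac1N\Big[\omega_0+(1-\omega_0)\frac{\binom ns-\binom{n-N}s}{\binom{n-1}{s-1}}\Big]\ \xrightarrow{\,n\to\infty\,}\ f_N(1-\omega_0,v).
$$

By Eq. (14), the capacity is exactly $\log_2M$ for large $n$.

For uniform inputs, the test "the output is a set containing $x$" has $a=1-\omega_0$ and $b\le(1-\omega_0)v$. Theorem 3 gives $W^\omega_\Phi\ge-k_BT\ln[(1-\omega_0)v]$. Let $v\downarrow v_0$. When $d>0$, Theorem 4 gives the matching upper bound.

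2. Take the $M$-ary channel $p(y|x)=\theta\delta_{xy}+(1-\theta)/M$, with $\theta(1-1/M)=1-\epsilon-1/M$. The identity code shows that $C^\epsilon\ge\log_2M$.

Since the channel is classical, any test on any output state induces an input law $(p_x)$ and a function $0\le t(x,y)\le1$ with the same $(a,b)$. Then

$$
a-b=\theta\sum_xp_xt(x,x)-\theta\sum_{x,x'}p_xp_{x'}t(x,x')\le\theta\sum_x(p_x-p_x^2)\le\theta(1-1/M).
$$

So $a\ge1-\epsilon$ forces $b\ge1/M$, and Lemma 2 gives $W^\epsilon_{\rm q}\le k_BT\ln M$. The first claim of Theorem 4 closes the chain of equalities. ∎

### C. The Dynamical Landauer Principle in a Single Shot

**Corollary 1** (Unequal Errors). *Equation (2) holds for all $0<\omega<\epsilon<1$. Conversely, if $W^\omega_\Phi-k_BT\ln c\le(k_BT\ln2)C^\epsilon$ holds for all classical channels, then*

$$
c\ge\frac1{2(\epsilon-\omega)}-\frac1{1-\omega}.
$$

*Proof.* Use $d>\epsilon-\omega$ in Theorem 4. For the converse, combine Theorem 5 with Eq. (12) and let $M\to\infty$. ∎

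Letting $\epsilon-\omega\to0$ shows that the factor $2$ in Eq. (2) is optimal. By Theorem 3, the same channels show that neither coefficient in Theorem 2 can be lowered below $1/2$.

For example, take $\epsilon=0.02$ and $\omega=0.01$. In units of $k_BT\ln2$, the correction is $9.66$ in Eq. (1) and $5.64$ in Eq. (2). No valid correction is below $5.61$.

Theorem 4 also covers equal errors, which Eq. (1) excludes.

**Corollary 2** (Equal Errors). *If $0<\epsilon<1$ and $C^\epsilon_\Theta=\log_2M$, then*

$$
k_BT\ln M\le W^\epsilon_\Phi=W^\epsilon_{\rm corr}\le W^\epsilon_{\rm q}\le k_BT\ln\frac{M(M+1)}{2\epsilon}.
$$

*For fixed $\epsilon$ and $M\to\infty$, some classical channels attain the lower bound, and others come within $o(1)$ of the upper bound.*

*Proof.* Put $\omega=\epsilon$, so that $d=\epsilon/(M+1)$, in Theorems 4 and 5 and Eq. (12). ∎

At a fixed common error, a channel of capacity $n$ bits thus transmits between $n$ and $2n+O(1)$ units of $k_BT\ln2$, and both extremes occur.

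## VI. Conclusion

For the two tasks of Ref. [1], we have found the exact supremum of the transmitted energy at each capacity, including the errors at which it becomes infinite. For unmeasured outputs, our upper bound is within $k_BT\ln2$ of the optimum, and its leading coefficient is optimal.

Two questions remain open. The first is whether $3/5$ in Theorem 1 can be lowered to $1/2$ for arbitrary tests. This matters for work extraction by Gibbs-preserving operations, which can exploit coherence between energy levels [18]. The second is the exact analogue of $W_\star$ for $W_{\rm q}$. Appendix A shows that it differs from $W_\star$ for some errors.

## Appendix A: Unmeasured Outputs Can Carry More Energy

Let $\psi_0,\psi_1,\psi_2$ be the qubit trine states. They satisfy ${\rm tr}(\psi_i\psi_j)=1/4$ for $i\ne j$, and $\sum_i\psi_i=3/2$.

Consider the following unassisted channel with inputs $x\in\{1,\dots,3n\}$. It draws a uniformly random colouring $\chi$ of the inputs, with $n$ inputs of each of three colours. It outputs $\chi$ together with $\psi_{\chi(x)}$.

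Send a uniform $x$ and keep a copy in $R$. Both marginals are maximally mixed, and the support of $\rho_{BR}$ has half the total dimension. Lemma 2 gives $W^\omega_{\rm q}\ge k_BT\ln2$ for every $\omega$.

Given $\chi$, suppose the codewords show one, two or three colours. The optimal success probability, summed over messages, is then $1$, $1+\sqrt3/2$ or $2$, respectively. Distinct codewords are best, and their colours become independent as $n\to\infty$. The optimal success probabilities for five and six messages therefore tend to

$$
\frac{3+90(1+\sqrt3/2)+300}{5\cdot3^5}>0.387,\qquad
\frac{3+186(1+\sqrt3/2)+1080}{6\cdot3^6}<0.327.
$$

Take $1-\epsilon=0.3275$ and $n$ large, so that $M=5$. Since $f_6(1,1/2)=21/64>0.3275$, Eq. (11) gives $(1-\omega)u>1/2$ for small $\omega$. Hence

$$
W^\omega_{\rm corr}\le W_\star<k_BT\ln2\le W^\omega_{\rm q}.
$$

## References

1. C.-Y. Hsieh, *Dynamical Landauer principle: Thermodynamic criteria of transmitting classical information*, arXiv:2502.03603.
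2. C.-Y. Hsieh, *Dynamical Landauer principle: Quantifying information transmission by thermodynamics*, arXiv:2201.12110.
3. L. Wang and R. Renner, Phys. Rev. Lett. **108**, 200501 (2012).
4. M. Hayashi and H. Nagaoka, IEEE Trans. Inf. Theory **49**, 1753 (2003).
5. H.-C. Cheng, PRX Quantum **4**, 040330 (2023), arXiv:2208.02132.
6. A. Grootveld and M. M. Wilde, arXiv:2612.22836.
7. S. Beigi and A. Gohari, IEEE Trans. Inf. Theory **60**, 7980 (2014).
8. G. Gour, arXiv:2604.14617.
9. Y. Polyanskiy, H. V. Poor and S. Verdú, IEEE Trans. Inf. Theory **56**, 2307 (2010).
10. E. Haim, Y. Kochman and U. Erez, arXiv:1302.2183.
11. S. Barman and O. Fawzi, IEEE Trans. Inf. Theory **64**, 1038 (2018).
12. Z. Hashin and S. Shtrikman, J. Appl. Phys. **33**, 3125 (1962).
13. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013), Theorem 3.1.
14. A. Anshu, R. Jain and N. A. Warsi, IEEE Trans. Inf. Theory **65**, 1287 (2019).
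15. M. Nussbaum and A. Szkoła, Ann. Statist. **39**, 3211 (2011); K. Li, Ann. Statist. **44**, 1661 (2016).
16. J. Åberg, Nat. Commun. **4**, 1925 (2013).
17. C. Jarzynski, Phys. Rev. Lett. **78**, 2690 (1997); N. Yunger Halpern, A. J. P. Garner, O. C. O. Dahlsten and V. Vedral, arXiv:1409.3878.
18. K. Watanabe, B. Regula, M. Tomamichel and R. Takagi, arXiv:2606.06318.
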